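# Restricted isometry for generalized sparsity: chaining with squares and weak incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junge and Lee proved a restricted isometry property (RIP) for sparsity models given by a convex set. Their number of measurements is the square of a sum of entropy numbers, controlled through an almost sure incoherence bound. We replace this quantity by a functional that, up to a numerical constant, is never larger. It adds the squares of the contributions of different scales and treats unusually large measurements separately. For polytopes, subgaussian tails on individual atoms now suffice, and the dimension of the measurement space disappears. For tensors of order $d$ over $\ell_2^n$, the number of group structured measurements drops from $sn^2d^2$ to $snd$, up to logarithmic factors. A construction of type 2 spaces shows that the squares cannot be replaced by higher powers.

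## 1. Introduction

Guarantees for compressed sensing and dimensionality reduction commonly rest on the restricted isometry property. For subsampled Fourier matrices, the estimate of Rudelson and Vershynin [18] was sharpened by Bourgain [4], Haviv and Regev [10], and Brugiapaglia et al. [5]. Recently Burstein, Iosevich and Krause [6] showed that, at fixed distortion, $O(s\ln(2s)\ln(2eN/s))$ rows of a flat orthogonal transform suffice. This matches the lower bound for Walsh matrices [2].

These results concern the $\ell_1$ ball and bounded scalar measurements. Junge and Lee [12, 13] developed a theory for general convex sets and vector-valued measurements, motivated by low-rank tensors. We strengthen their main theorem in its full generality.

### 1.1. Generalized sparsity

Let $K$ be an absolutely convex body in a Hilbert space $H$, and let $X$ be the Banach space with unit ball $K$, assumed separable. A vector is *$(K,s)$-sparse* if $\|x\|_X\le\sqrt s\|x\|_H$. The set of such vectors with $\|x\|_H=1$ is denoted by $K_s$.

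Let $v_1,\dots,v_m:X\to\ell_2^d$ be independent random linear maps with
$$\mathbb E\,v_j^*v_j=\Phi,\qquad\|\Phi\|\le1.\tag{1}$$
Put $v=(v_j)_{j\le m}$ and $A=m^{-1/2}v$. We say that $A$ has the *RIP on $K_s$ with constant $\delta$* if
$$\sup_{x\in K_s}\big|\|Ax\|_2^2-\langle x,\Phi x\rangle\big|\le\max(\delta,\delta^2).$$

Let $e_l(v)$ be the dyadic entropy numbers of $v:X\to\ell_\infty^m(\ell_2^d)$, and let $\mathcal E_{2,1}(v)=\sum_l e_l(v)/\sqrt l$. The main theorem of Junge and Lee [12, Theorem 2.1] gives the RIP with probability $1-\zeta$ under hypotheses which imply that, almost surely,
$$m\ge C\delta^{-2}s\Big(\mathcal E_{2,1}(v)^2+\ln(\zeta^{-1})\max_j\|v_j\|^2\Big).\tag{2}$$

### 1.2. Scales and incoherence

There are two losses in this approach. First, (2) adds the contributions of all scales and then squares the sum, which costs logarithmic factors. Second, the entropy is estimated through the largest value that any measurement takes on $K$. When $K$ has exponentially many atoms, as it does for tensors, this can cost a polynomial factor.

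Our main result, Theorem 2.2, addresses both losses. It replaces $\mathcal E_{2,1}(v)$ by a functional $\mathcal G(v)\le C\mathcal E_{2,1}(v)$, and it requires one moment of $\mathcal G(v)$ instead of an almost sure bound.

### 1.3. Main results

Three consequences show the size of the gain.

**Theorem 1.1 (Polytope).** *Let $K=\operatorname{absconv}\{x_1,\dots,x_M\}$, $D=1+\ln M$ and $\Lambda=\ln(e+m/D)$. Assume (1), and suppose that for some $\mu,\kappa\ge0$,*
$$\mathbb P\big(\|v_j(x_i)\|_2>\mu+\kappa t\big)\le e^{-t^2}\qquad\text{for all }i,\ j\text{ and }t\ge0.$$
*Then $A$ has the RIP on $K_s$ with constant $\delta$, with probability at least $1-\zeta$, provided*
$$m\ge C\delta^{-2}s\,(\mu^2+\kappa^2\Lambda)\,(D\Lambda+\ln\zeta^{-1}).$$

The case $\kappa=0$ covers [12, Theorem 1.2], whose factor $(1+\ln m)(1+\ln md)^2$ becomes $\Lambda$. For scalar flat transforms this order is already known [6] and cannot be improved in general [2]. The case $\kappa>0$ allows unbounded measurements. It can hold with constant $\mu$ and $\kappa$ even when $\|v_j\|^2$ is typically of order $\ln M$.

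In the next theorem the measurements are scalar and $d$ denotes the order of the tensors. An affine unitary representation $\sigma_0$ of a compact group $G$ on $\ell_2^n$ is *isotropic* if $\int_G\sigma_0(g)T\sigma_0(g)^*\,dg=n^{-1}\operatorname{tr}(T)\,\mathrm{Id}$ for all $T$.

**Theorem 1.2 (Low-rank tensors).** *Let $n\ge2$ and $N=n^d$, and let $K\subset\ell_2^N$ be the convex hull of the unit rank-one tensors. Let $\sigma$ be the representation of $G^d$ given by the tensor product of $d$ copies of an isotropic $\sigma_0$. Let $g_1,\dots,g_m\in G^d$ be Haar distributed and let $\xi\in\ell_2^N$ be standard Gaussian, all independent. If $s\ge1$, $0<\delta\le1$ and*
$$C\delta^{-2}s\,\big(nd\ln(ed)+\ln\zeta^{-1}\big)\big(\ln^2(em)+\ln\zeta^{-1}\big)\le m\le N,$$
*then with probability at least $1-\zeta$,*
$$\sup_{x\in K_s}\Big|\frac1m\sum_{j=1}^m|\langle\xi,\sigma(g_j)x\rangle|^2-1\Big|\le\delta.$$

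For the same operator, [12, Theorem 6.3] requires $m\ge C\delta^{-2}s\,(nd\ln(ed)+\ln\zeta^{-1})^2\ln^3(em)$. Junge and Lee point out the gap to the Gaussian count $\delta^{-2}snd\ln(ed)$, and they compensate for it with a second, Gaussian, compression step. At fixed $\zeta$, Theorem 1.2 comes within $\ln^2(em)$ of that count with no second step.

Orbits of a random vector can also be studied through chaos processes [14, 8]. Combined with Aubrun's estimate for random unitaries [1], that method loses powers of $\ln N=d\ln n$. Our bound is nearly linear in both $n$ and $d$.

**Theorem 1.3 (Dual of type 2).**

*(a) Assume (1), $d=1$ and $\|v_j\|\le\mu$ almost surely. Then $A$ has the RIP on $K_s$ with constant $\delta$, with probability at least $1-\zeta$, provided*
$$m\ge C\delta^{-2}s\mu^2\Big(T_2(X^*)^2\ln^2(em)\,\big(\ln\ln(e^3m)\big)^2+\ln\zeta^{-1}\Big).$$

*(b) For every large $s$ there are a finite-dimensional $X$ with $T_2(X^*)\le C\sqrt{\ln\ln s}$ and i.i.d. functionals with $\Phi=\mathrm{Id}$ and $\|v_j\|=1$ such that the following holds. If $m\le cs\ln^2s$, then with probability at least $1/2$ the kernel of $A$ contains a nonzero $(K,s)$-sparse vector.*

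Here $T_2$ denotes the type 2 constant. The corresponding factor is $T_2(X^*)^6\ln^3m$ in [12, Theorem 1.3], and [19, Lemma 2.2] gives $T_2(X^*)^2\ln^3m$. One logarithm suffices when $X$ is uniformly convex of power type 2 [9]. By (b), under type 2 alone the exponent of $\ln m$ cannot be lowered below 2, whatever power of $T_2(X^*)$ is allowed. A power of $\ln\ln s$ separates (a) from (b), and we do not claim that the example is group invariant.

### 1.4. Notation

The letters $c,C$ denote positive numerical constants, and $0<\zeta<1$. The vector $\varepsilon=(\varepsilon_j)$ consists of independent random signs. Squares, minima and inequalities in $\mathbb R^m$ are coordinatewise.

Scalars may be real or complex, but we always regard $\mathbb H=\ell_2^m(\ell_2^d)$ as a real Hilbert space. For $u\in\mathbb H$ put $|u|=(\|u_j\|_2)_{j\le m}\in\mathbb R_+^m$ and $\|u\|_\infty=\max_j\|u_j\|_2$. For $U\subset\mathbb H$ put $|U|=\{|u|:u\in U\}$. Cardinality is written $\#$. Finally, $g^{(1)},\dots,g^{(m)}$ are independent standard Gaussian vectors in the respective blocks of $\mathbb H$.

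### 1.5. Organization

Section 2 contains the general theorem. Section 3 estimates the new functional and proves Theorems 1.1 and 1.3(a). Section 4 proves Theorem 1.3(b), and Section 5 treats tensors.

## 2. A refinement of the Rudelson–Vershynin method

### 2.1. RIP in the general setup

Let $F\subset\mathbb R_+^m$ be bounded with $0\in F$, and set
$$w(F)=\sup_{\|a\|_2\le1}\mathbb E\sup_{f\in F}\Big|\sum_j\varepsilon_ja_jf_j\Big|.$$
Let $n_*=\lfloor\log_2m\rfloor$. A sequence $T=(T_n)_{0\le n\le n_*}$ of nonempty subsets of $\mathbb R^m$ is *admissible* if $T_0=\{0\}$ and $\#T_n\le2^{2^n}$. The sequence may be random. Write
$$a_n(f)=2^{n/2}\operatorname{dist}_\infty(f,T_n).$$

**Definition 2.1.** Put
$$\gamma(F)^2=w(F)^2+\inf_T\,\sup_{f\in F}\,\mathbb E_T\sum_{n=0}^{n_*}a_n(f)\big(a_n(f)+w(F)\big).$$
For a fixed map $v:X\to\mathbb H$ and $k\in\mathbb N$, put
$$\mathcal G(v)=\inf\big\{\gamma(F)+\rho:\ |v(K)|\subset F+\rho B_2^m\big\},\qquad \|v\|_{(k)}^2=\sup_{x\in K}\max_{\#I\le k}\sum_{j\in I}\|v_j(x)\|_2^2.$$

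The functional $\mathcal G$ is homogeneous in $v$ and monotone in $K$. It is Lipschitz in $|v(K)|$ for the Hausdorff distance, and hence measurable.

**Theorem 2.2.** *Let $v_1,\dots,v_m:X\to\ell_2^d$ be independent random linear maps and let $k\in\mathbb N$. Set*
$$Z=\sup_{x\in K_s}\big|\|Ax\|_2^2-\mathbb E\|Ax\|_2^2\big|,\qquad r^2=\sup_{x\in K_s}\mathbb E\|Ax\|_2^2,\qquad \theta^2=\frac sm\big\|\mathcal G(v)^2+\|v\|_{(k)}^2\big\|_{L_k}.$$
*If $\theta<\infty$, then*
$$\|Z\|_{L_k}\le C(r\theta+\theta^2).\tag{3}$$
*In particular, under (1), $A$ has the RIP on $K_s$ with constant $\delta$, with probability at least $1-\zeta$, provided*
$$m\ge C\delta^{-2}s\,\big\|\mathcal G(v)^2+\|v\|_{(k)}^2\big\|_{L_k},\qquad k=\lceil\ln\zeta^{-1}\rceil.\tag{4}$$

**Proposition 2.3.** *With $w=w(|v(K)|)$,*
$$\mathcal G(v)^2\le C\Big(w^2+\sum_{l\le m}e_l(v)^2+w\sum_{l\le m}\frac{e_l(v)}{\sqrt l}\Big)\le C'\,\mathcal E_{2,1}(v)^2.\tag{5}$$
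*Consequently Theorem 2.2 implies [12, Theorem 2.1].*

*Proof.* Take $F=|v(K)|$ and $\rho=0$. For $n\ge1$, let $T_n$ be the image under $|\cdot|$ of a $2e_{2^n}(v)$-net of $v(K)$ with at most $2^{2^n}$ points. Then $a_n(f)\le2^{1+n/2}e_{2^n}(v)$. This also holds for $n=0$, since $e_1(v)=\max_j\|v_j\|$. Monotonicity of the entropy numbers gives the first inequality.

For $\|a\|_2\le1$ we have $\sum_ja_j^2(f_j-f'_j)^2\le\|f-f'\|_\infty^2$. Dudley's inequality therefore gives $w\le C\mathcal E_{2,1}(v)$. Also $\sum_le_l(v)^2\le\mathcal E_{2,1}(v)^2$, because $\sqrt l\,e_l(v)\le\mathcal E_{2,1}(v)$. This proves the second inequality.

Finally, $\|v\|_{(k)}^2\le(1+\ln\zeta^{-1})\max_j\|v_j\|^2$ for the $k$ in (4), so (2) implies (4). ∎

The sums $\sum a_n$ and $\sum a_n^2$ are those in Talagrand's functionals $\gamma_2$ and $\gamma_{2,2}$ [20]. Van Handel [22] used related functionals for random quadratic forms. Sorting coordinates by amplitude is an idea of [4, 10, 5], and separating a few large coordinates from a flat part is familiar from work such as [16]. The additional device below is a stopping rule, which pays for the Rademacher average $w$ only once per block of scales.

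### 2.2. Proof of Theorem 2.2

We use two standard facts about $V=\sup_{y\in S}|\langle\varepsilon,y\rangle|$, where $S\subset\mathbb R^m$ is bounded.

*Contraction* [15, Theorem 4.12]. Applying to each coordinate a 1-Lipschitz function that vanishes at $0$ at most doubles $\mathbb EV$.

*Concentration* [3, Theorem 6.10]. For $t>0$, $\ \mathbb P(V>\mathbb EV+t\sup_S\|y\|_2)\le e^{-t^2/8}$.

**Lemma 2.4.** *For every bounded $F\subset\mathbb R_+^m$ containing $0$,*
$$\mathbb E\sup_{f\in F\setminus\{0\}}\frac{|\langle\varepsilon,f^2\rangle|}{\|f\|_2}\le C\gamma(F).$$

*Proof.* Let $w=w(F)$, which we may assume positive. Note that $\|f\|_\infty\le w$ on $F$. It suffices to bound the supremum over a finite set $F_0\subset F$ containing $0$. First fix a deterministic admissible sequence $T$.

*Step 1: partitions.* Let $\alpha_n(f)$ be the least positive multiple of $2^{-n}w$ that is at least $\min(a_n(f),2^{n/2}w)$. Then
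$$\alpha_n(f)\le a_n(f)+2^{-n}w,\tag{6}$$
and $\alpha_n$ takes at most $2^{3n/2}+1$ values.

Choose for each $f$ a nearest point in each $T_i$. Partition $F_0$ into *cells of level $n$* according to these points and the values $\alpha_i(f)$, for all $i\le n$. The partitions are nested, and level $n$ has at most $\exp(C2^n)$ cells. A cell of level $n$ has $\ell_\infty$-diameter at most $\Delta_n=2^{1-n/2}\alpha_n$. Indeed, either $\alpha_n\ge2^{n/2}w$, or all its elements lie within $2^{-n/2}\alpha_n$ of one point.

Let $p_n$ be the coordinatewise minimum over the level $n$ cell of $f$. Thus $p_0=0$ and $p_{n-1}\le p_n\le f\le p_n+\Delta_n$. Put
$$S_n=\{j:\ p_i(j)\ge\Delta_i\text{ for some }i\le n\}.$$
These sets increase from $S_0=\emptyset$, and $S_n$ depends only on the level $n$ cell. Moreover,
$$f\le2p_n\ \text{ on }S_n,\qquad f\le2\Delta_n\ \text{ off }S_n.\tag{7}$$

*Step 2: decomposition.* Define $0=n_0<n_1<\dots<n_q=n_*$, depending on $f$, as follows. The index $n_l$ is the first $n>n_{l-1}$ such that $\sum_{n_{l-1}\le i<n}\alpha_i\ge w$ or $n=n_*$. Then
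$$(q-1)w\le\sum_i\alpha_i,\qquad\sum_{n_{l-1}\le i<n_l}\alpha_i\le w+\alpha_{n_l-1}.\tag{8}$$
Put $I_l=S_{n_l}\setminus S_{n_{l-1}}$ and $R_l=\|f1_{I_l}\|_2$. The sets $I_l$ are disjoint, so $\sum_lR_l^2\le\|f\|_2^2$.

For $n_{l-1}<n\le n_l$ define
$$h_n=p_n^2\,1_{S_n\setminus S_{n_{l-1}}}-p_{n-1}^2\,1_{S_{n-1}\setminus S_{n_{l-1}}}.$$
This vector depends only on the level $n$ cell. It vanishes outside $S_n\setminus S_{n_{l-1}}\subset I_l$. On $S_{n-1}$ we have $0\le p_n^2-p_{n-1}^2\le2\Delta_{n-1}f$, and off $S_{n-1}$ we have $p_n^2\le2\Delta_{n-1}f$ by (7). Hence $\|h_n\|_2\le2\Delta_{n-1}R_l$. Telescoping within each block gives
$$f^2=\sum_{n=1}^{n_*}h_n+\sum_{l=1}^q(f^2-p_{n_l}^2)1_{I_l}+f^2\,1_{S_{n_*}^c}.\tag{9}$$
By (7), the last vector has $\ell_1$ norm at most $2\Delta_{n_*}\sqrt m\|f\|_2\le6\alpha_{n_*}\|f\|_2$.

*Step 3: a union bound.* A cell $P$ of level $n\ge1$ determines whether $n$ is one of the indices $n_l$. If so, it also determines $I_l$, and we put
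$$V_P=\sup_{f\in P}\big|\langle\varepsilon,(f^2-p_n^2)1_{I_l}\rangle\big|,\qquad R_P=\|p_n1_{I_l}\|_2.$$
Note that $R_P\le R_l$ for every $f\in P$. For $j\in I_l$, the value $f_j$ lies in $[p_n(j),2p_n(j)]$. On this interval $t\mapsto t^2-p_n(j)^2$ is $4p_n(j)$-Lipschitz, and its extension by constants vanishes at $0$. Contraction gives $\mathbb EV_P\le8wR_P$. The vectors defining $V_P$ have Euclidean norm at most $3\Delta_nR_P$.

Let $Y\ge1$ be the least number such that, for all levels and all relevant cells,
$$|\langle\varepsilon,h_n\rangle|\le Y2^{n/2}\|h_n\|_2,\qquad V_P\le(8w+Y2^{n/2}\Delta_n)R_P.$$
By Hoeffding's inequality and concentration, $\mathbb P(Y>t)\le\sum_{n\ge1}3\exp(C2^n-ct^22^n)$ for $t\ge1$. Thus $\mathbb EY^2\le C$.

*Step 4: summation.* Insert these estimates in (9) and use (8):
$$|\langle\varepsilon,f^2\rangle|\le CY\sum_{l=1}^qR_l\,(w+\alpha_{n_l-1}+\alpha_{n_l})+6\alpha_{n_*}\|f\|_2.$$
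By Cauchy–Schwarz, the right side is at most $CY\|f\|_2(qw^2+\sum_n\alpha_n^2)^{1/2}$. Now (8) and (6) yield
$$|\langle\varepsilon,f^2\rangle|\le CY\|f\|_2\Big(w^2+\sum_na_n(f)\big(a_n(f)+w\big)\Big)^{1/2}.$$
If $T$ is random, take it independent of $\varepsilon$, average this inequality over $T$, and apply Cauchy–Schwarz. Then take the supremum over $f$ and the expectation in $\varepsilon$. ∎

*Proof of Theorem 2.2.* Fix $v$ for the moment, and put
$$S=|v(K_s)|,\qquad R=\sup_{f\in S}\|f\|_2,\qquad V=\sup_{f\in S}|\langle\varepsilon,f^2\rangle|,\qquad B=\mathcal G(v)+\|v\|_{(k)}.$$
Suppose $|v(K)|\subset F+\rho B_2^m$. For each $f\in S$ there is $f'\in\sqrt sF$ with $\|f-f'\|_2\le\sqrt s\rho$. Then $\|f'\|_2\le R+\sqrt s\rho$ and $\|f^2-f'^2\|_1\le\sqrt s\rho(2R+\sqrt s\rho)$. Applying Lemma 2.4 to $\sqrt sF$ and taking the infimum over $F$ and $\rho$, we get
$$\mathbb E_\varepsilon V\le C\big(\sqrt s\,\mathcal G(v)R+s\,\mathcal G(v)^2\big).$$

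Let $\tau=\sqrt{s/k}\,\|v\|_{(k)}$. Each $f\in S$ has fewer than $k$ coordinates above $\tau$. Therefore
$$\|f^2-\min(f,\tau)^2\|_1\le s\|v\|_{(k)}^2,\qquad\|\min(f,\tau)^2\|_2\le\tau R.$$
Concentration for the truncated vectors gives
$$(\mathbb E_\varepsilon V^k)^{1/k}\le\mathbb E_\varepsilon V+2s\|v\|_{(k)}^2+C\sqrt k\,\tau R\le C(\sqrt sBR+sB^2).$$

We finish as in [18, 12]. Since $R^2\le m(r^2+Z)$, symmetrization and Cauchy–Schwarz give
$$\|Z\|_{L_k}\le\frac2m\|V\|_{L_k}\le C\theta\,(r^2+\|Z\|_{L_k})^{1/2}+C\theta^2.$$
The left side is finite because $\|v_j\|\le\|v\|_{(k)}$. Solving the inequality proves (3). The last assertion follows from $\mathbb P(Z>e\|Z\|_{L_k})\le e^{-k}$. ∎

## 3. Complexity of sparsity models

If $U\subset\mathbb H$ is bounded and contains $0$, then
$$w(|U|)\le\sqrt{2\pi}\,\sup_{\|a\|_2\le1}\mathbb E\sup_{u\in U}\Big\langle\sum_ja_jg^{(j)},u\Big\rangle.\tag{10}$$
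To see this, remove the absolute value at the cost of a factor 2, and replace the signs by Gaussians at the cost of $\sqrt{\pi/2}$. Then apply the Sudakov–Fernique inequality, using $\big|\|u_j\|_2-\|u'_j\|_2\big|\le\|u_j-u_j'\|_2$.

### 3.1. Nets from a potential

The next lemma adapts the entropic descent of Burstein, Iosevich and Krause [6], in which one potential pays for the corrections at all scales. We take steps in random Gaussian directions, so that the number of possible states does not depend on $d$.

**Lemma 3.1.** *Let $0\in U\subset\mathbb H$ with $\|u\|_\infty\le\mu$ on $U$, and let $D\ge1$. Suppose that $\Psi:\mathbb H\to\mathbb R$ is convex and differentiable, that $\Psi(0)=0$, and that*
$$\langle y,u\rangle\le\Psi(y)+D,\qquad\mathbb E\,\Psi(y+\lambda g^{(j)})\le\Psi(y)+\lambda^2\mu^2/2\tag{11}$$
*for all $y\in\mathbb H$, $u\in U$, $\lambda\in\mathbb R$ and $j\le m$. Then $\gamma(|U|)^2\le C\mu^2D\Lambda$, where $\Lambda=\ln(e+m/D)$.*

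*Proof.* By scaling, assume $\mu=1$. For $\|a\|_2\le1$ and $\lambda>0$, (11) gives
$$\lambda\,\mathbb E\sup_{u\in U}\Big\langle\sum_ja_jg^{(j)},u\Big\rangle\le D+\lambda^2/2.$$
So $w(|U|)\le C\sqrt D$ by (10). If $m<D$, the choice $T_n=\{0\}$ finishes the proof. Assume now that $\eta=\sqrt{D/m}\le1$.

*The nets.* Let $\mathcal S$ consist of $0$ and the numbers $\pm2^{-l}$ with $\eta/4\le2^{-l}\le1/2$. Then $\#\mathcal S\le C\Lambda$. Draw independent copies $g^{(j)}_1,g^{(j)}_2,\dots$ of each $g^{(j)}$. For $t\in\mathbb N$ let
$$Y_t=\Big\{\sum_j\sum_{i\le t_j}\lambda_{ji}\,g_i^{(j)}:\ \sum_jt_j\le t,\ \lambda_{ji}\in\mathcal S\Big\},\qquad P_t=\{0\}\cup|\nabla\Psi(Y_t)|.$$
Since $\#Y_t\le\binom{m+t}t(\#\mathcal S)^t$, there is a power of two $h$, with $2\le h\le C\Lambda$, such that $\#P_t\le2^{ht}$ for all $t\ge D$. Put $T_n=\{0\}$ if $2^n<hD$, and $T_n=P_{2^n/h}$ otherwise. This sequence is admissible.

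*The descent.* Fix $u\in U$. We construct $y_t\in Y_t$, starting from $y_0=0$. Put $z_t=u-\nabla\Psi(y_t)$ and $\epsilon_t=\min(1,\|z_t\|_\infty)$. If $\epsilon_t<\eta$, let $y_{t+1}=y_t$. Otherwise choose a block $j$ attaining $\|z_t\|_\infty$ and a number $\lambda\in\mathcal S\cap[\epsilon_t/4,\epsilon_t/2]$. Let $g$ be the first unused vector in the list of block $j$, and set
$$y_{t+1}=y_t+\lambda\operatorname{sign}\langle g,z_t\rangle\,g.$$
Given the earlier steps, $g$ is standard Gaussian in block $j$.

The remainder $b(z)=\Psi(y_t+z)-\Psi(y_t)-\langle\nabla\Psi(y_t),z\rangle$ is nonnegative by convexity. Hence $b(y_{t+1}-y_t)\le b(\lambda g)+b(-\lambda g)$, and by (11) this has conditional mean at most $\lambda^2$.

The quantity $D+\Psi(y_t)-\langle y_t,u\rangle$ is nonnegative and starts at $D$. When $\epsilon_t\ge\eta$, its conditional expected decrease is at least
$$\sqrt{2/\pi}\,\lambda\epsilon_t-\lambda^2\ge\epsilon_t^2/14.$$
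It follows that $\mathbb E\sum_{t=0}^m\epsilon_t^2\le14D+(m+1)\eta^2\le16D$.

*Summation.* The numbers $\operatorname{dist}_\infty(|u|,P_t)$ decrease with $t$ and are at most $\epsilon_t$. Therefore
$$\mathbb E\sum_{hD\le2^n\le m}a_n(|u|)^2\le2h\,\mathbb E\sum_{t=1}^m\epsilon_t^2\le CD\Lambda.$$
This sum has at most $C\Lambda$ terms. For the remaining indices $a_n(|u|)\le2^{n/2}$, and these add up to at most $C\sqrt{D\Lambda}$. Altogether $\mathbb E\sum_na_n^2\le CD\Lambda$ and $\mathbb E\sum_na_n\le C\sqrt D\,\Lambda$. Since $w(|U|)\le C\sqrt D$, the lemma follows. ∎

### 3.2. Finite dictionaries

**Proposition 3.2.** *Let $K\subset\operatorname{absconv}\{x_1,\dots,x_M\}$ with $x_i\in X$, and let $D=1+\ln M$. For $\mu\ge0$ put*
$$\rho_\mu^2=\max_i\sum_{j=1}^m\big(\|v_j(x_i)\|_2-\mu\big)_+^2.$$
*Then*
$$\mathcal G(v)^2+\|v\|_{(k)}^2\le C\mu^2\big(D\ln(e+m/D)+k\big)+C\rho_\mu^2.$$

*Proof.* Enlarge the list by the multiples of the $x_i$ by $-1$, and by $\pm\sqrt{-1}$ in the complex case. It then has $M'\le4M$ elements, $\rho_\mu$ is unchanged, and $K\subset2\operatorname{conv}\{x_i\}$.

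Obtain $z_i\in\mathbb H$ from $v(x_i)$ by projecting each block onto the ball of radius $\mu$. Let $U=\operatorname{conv}\{z_i\}$, which contains $0$. Since $\|v(x_i)-z_i\|_2\le\rho_\mu$,
$$|v(K)|\subset2|U|+2\rho_\mu B_2^m.$$
This gives $\|v\|_{(k)}\le2\sqrt k\mu+2\rho_\mu$ and $\mathcal G(v)\le2\gamma(|U|)+2\rho_\mu$.

Take $\Psi(y)=\ln\big(\frac1{M'}\sum_ie^{\langle y,z_i\rangle}\big)$. The first condition in (11) holds with $2D\ge\ln M'$ in place of $D$. The second follows from Jensen's inequality and $\mathbb Ee^{\lambda\langle g^{(j)},z_i\rangle}\le e^{\lambda^2\mu^2/2}$. Now apply Lemma 3.1. ∎

The large measurements enter through $\rho_\mu^2$, which is not multiplied by $\ln M$. This is the source of the polynomial gain for tensors.

*Proof of Theorem 1.1.* Use Proposition 3.2 at the level $\mu'=\mu+\kappa\sqrt\Lambda$. If $\kappa=0$, then $\rho_{\mu'}=0$ almost surely. Otherwise the variables $\chi_{ij}=(\|v_j(x_i)\|_2-\mu')_+/\kappa$ satisfy $\mathbb P(\chi_{ij}>t)\le e^{-\Lambda-t^2}$. Hence
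$$\mathbb Ee^{\chi_{ij}^2/2}\le1+e^{-\Lambda}\le1+D/m.$$
Independence in $j$ gives $\mathbb E\exp(\rho_{\mu'}^2/2\kappa^2)\le Me^D\le e^{2D}$, so $\|\rho_{\mu'}^2\|_{L_k}\le C\kappa^2(D+k)$. Thus the assumed bound on $m$ implies (4). ∎

### 3.3. Schatten classes

**Proposition 3.3.** *Let $X=S_1^n$ and $v_j(x)=(\operatorname{tr}(b_{ji}^*x))_{i\le d}$. Suppose that $\|\sum_ib_{ji}b_{ji}^*\|\le\mu^2$ and $\|\sum_ib_{ji}^*b_{ji}\|\le\mu^2$ for all $j$. Then*
$$\mathcal G(v)^2+\|v\|_{(k)}^2\le C\mu^2\big(\ln(en)\ln(em)+k\big).$$

*Proof.* Testing on rank-one matrices gives $\|v_j\|\le\mu$, and so $\|v\|_{(k)}^2\le k\mu^2$. Let $U=v(K)$, write $v^*y=\sum_{j,i}y_{ji}b_{ji}$, and put
$$\Psi(y)=\ln\left(\frac1{2n}\operatorname{tr}\exp\begin{pmatrix}0&v^*y\\(v^*y)^*&0\end{pmatrix}\right).$$
This function is smooth and convex, and $\langle y,u\rangle\le\|v^*y\|\le\Psi(y)+\ln(en)$ for $u\in U$.

For Hermitian matrices $B,B_i$ and independent real standard Gaussians $\xi_i$, Lieb's concavity theorem gives [21, Sections 3 and 4]
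$$\mathbb E\operatorname{tr}\exp\Big(B+\sum_i\xi_iB_i\Big)\le\operatorname{tr}\exp\Big(B+\frac12\sum_iB_i^2\Big)\le e^{\|\sum_iB_i^2\|/2}\operatorname{tr}e^B.$$
The Hermitian dilations belonging to the real coordinates of one block satisfy $\|\sum_iB_i^2\|\le2\mu^2$. By Jensen's inequality, (11) holds with $\sqrt2\mu$ in place of $\mu$, and Lemma 3.1 applies. ∎

The corresponding factor obtained from [12, Corollary 3.11] is $\ln^3(ed)\ln^3(en)\ln^3(em)$. We will need Proposition 3.3 in Section 5.

### 3.4. Duals of type 2 spaces

A set $I$ of coordinates is *$t$-shattered* by $F$ if there are levels $(h_j)_{j\in I}$ such that, for every $J\subset I$, some $f\in F$ has $f_j\le h_j$ on $J$ and $f_j\ge h_j+t$ on $I\setminus J$.

Rudelson and Vershynin [17, Theorem 4.4] proved the following. For $F\subset[-1,1]^m$, $0<t<1/2$ and $0<\beta<1$, the logarithm of the $\ell_\infty$ covering number of $F$ at radius $t$ is at most
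$$Cq\ln\Big(\frac m{qt}\Big)\ln^\beta\Big(\frac{2m}q\Big),$$
where $q$ is the largest size of a $c\beta t$-shattered set.

*Proof of Theorem 1.3(a).* Let $F=|v(K)|$ and $w=w(F)$. By (10), $w\le CT_2(X^*)\mu$. We have $F/w\subset[0,1]^m$. If $I$ is $t$-shattered by $F/w$, then $t\,\#I/2\le\sqrt{\#I}$ by the definition of $w$, so $\#I\le4/t^2$.

Take $\beta=1/\ln\ln(e^3m)$, so that $\ln^\beta(2m)\le e$. For $m^{-1/2}\le t<1/2$, the logarithm of the covering number of $F/w$ is then at most $C(\beta t)^{-2}\ln(em)$. For $t\ge1/2$ the set $\{0\}$ is a $2t$-net. We can therefore choose an admissible sequence with
$$a_n(f)\le Cw\sqrt{\ln(em)}\,\ln\ln(e^3m)\qquad(f\in F,\ n\le n_*).\tag{12}$$
Hence $\mathcal G(v)^2\le Cw^2\ln^2(em)(\ln\ln(e^3m))^2$. Since $\|v\|_{(k)}^2\le k\mu^2$, Theorem 2.2 applies. ∎

## 4. Optimality of the sum of squares

We now prove Theorem 1.3(b). The norm is built from sums along the branches of a tree, in the spirit of James's nonreflexive spaces of type 2 [11]. Error-correcting codes allow a tree of depth proportional to $\ln s$ to fit in dimension about $s\ln s$.

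### 4.1. The construction

Let $L$ be the largest integer with $s_0:=2^{85L}\le s$. Put $Q=2^L$ and $n_l=2^{27l}$, and write $[n]=\{1,\dots,n\}$. A *node of level $l\le L$* is a sequence $\nu=(u_1,\dots,u_l)$ with $u_i\in[Q]^{n_i}$. Its ancestor of level $i\le l$ is the initial segment $\nu|i$. There are at most $Q^{2n_l}$ nodes of level $l$.

Fix $l$, and let $h\in\{1,2,4,\dots\}$ with $h<l$. Consider words of length $n_l$ over an alphabet of size $q_h=2^{26h+2+\lceil2L/2^h\rceil}$. Put $t=2^{-26h}n_l=2^hn_{l-h}$. The fraction of words that agree with a given word in at least $t$ places is at most
$$\binom{n_l}tq_h^{-t}\le(e2^{26h}/q_h)^t<Q^{-2n_{l-h}}.$$
A greedy choice therefore assigns words to the nodes of level $l-h$ so that any two agree in fewer than $t$ places.

Since $\sum_h\log_2q_h\le57L$, the product of these alphabets embeds in a set $\Sigma_l$ of size $2^{84L}/n_l$. For a node $\nu$ of level $l$, combine the words of its ancestors $\nu|(l-h)$ into one word $c_\nu\in\Sigma_l^{n_l}$. This word depends only on the parent of $\nu$.

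Let $\Omega$ be the disjoint union of the sets $\Omega_l=[n_l]\times\Sigma_l\times[Q]$ for $1\le l\le L$. It has $N=Ls_0$ points. For $\nu=(u_1,\dots,u_l)$ put
$$E_\nu=\{(i,c_\nu(i),u_l(i)):i\in[n_l]\}\subset\Omega_l,\qquad\phi_\nu=n_l^{-1/2}1_{E_\nu},\qquad\psi_\nu=\sum_{i=1}^l\phi_{\nu|i}.$$
The $\phi_\nu$ are unit vectors, and those of different levels are orthogonal. If $\nu,\nu'$ have level $l$ and $\nu|(l-j)\ne\nu'|(l-j)$ for some $j\ge1$, then
$$0\le\langle\phi_\nu,\phi_{\nu'}\rangle\le2^{-13j}.\tag{13}$$
This follows from the code for the largest power of two $h\le j$.

On the real space $H=\ell_2(\Omega)$ define
$$\|y\|_*=\max\Big(\|y\|_2,\ \max_\nu|\langle y,\psi_\nu\rangle|\Big),\qquad\|y\|_{X^*}=N^{-1/2}\|y\|_*.$$

### 4.2. The type 2 constant

**Lemma 4.1.** *$T_2(X^*)\le C\sqrt{\ln L}$.*

*Proof.* Let $W=\sum_i\xi_iy_i$ be a Gaussian sum with $\sum_i\|y_i\|_*^2\le1$. By Kahane's inequality and the comparison of Rademacher and Gaussian averages, it suffices to show $\mathbb E\|W\|_*\le C\sqrt{\ln L}$. We have $\mathbb E\|W\|_2^2\le1$ and $\mathbb E\|W\|_2^8\le105$, and each $\langle W,\psi_\nu\rangle$ has variance at most 1.

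Fix $j\ge1$ and put $n=2^{4j+2}$. For a node $\tau$ of level at most $L-j$, let $b_\tau(y)$ be the maximum of $|\langle y,\phi_\nu\rangle|$ over the descendants $\nu$ lying $j$ levels below $\tau$. Call $\tau$ *active for $y$* if $\|y\|_2\le2^j$ and $b_\tau(y)>2^j/n$.

Suppose that $t\ge1$ nodes are active for $y$. Pair $y$ with a suitably signed sum of the $t$ maximizing vectors $\phi_\nu$. Since $2^{-13j}\le1/(2n^2)$, (13) gives $t/n<(t+t^2/2n^2)^{1/2}$. Hence $t<2n^2$.

Let $\pi_\tau$ be the probability that $\tau$ is active for $W$. Then $\sum_\tau\pi_\tau\le2n^2$. So the deterministic set $\mathcal L_j=\{\tau:\pi_\tau>n^{-5}\}$ has at most $2n^7$ elements. Put $Y_j=\max_{\tau\notin\mathcal L_j}b_\tau(W)$.

To bound $Y_j$ we use an argument of Hoffmann-Jørgensen type. Realize $W$ as $n^{-1/2}(W_1+\dots+W_n)$ with independent copies $W_i$. If all $\|W_i\|_2\le2^j$ and $\tau$ is active for at most one $W_i$, then $b_\tau(W)\le n^{-1/2}2^{j+1}=2^{-j}$. Therefore
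$$\mathbb P(Y_j>2^{-j})\le105\,n2^{-8j}+n^2\sum_{\tau\notin\mathcal L_j}\pi_\tau^2\le C2^{-4j}.$$
Since $Y_j\le\|W\|_2$, Cauchy–Schwarz gives $\mathbb EY_j\le C2^{-j}$.

Let $J=\lceil\log_2L\rceil$. Let $\mathcal T$ consist of the root, the nodes in $\mathcal L_1\cup\dots\cup\mathcal L_J$, and all their ancestors. Then $\#\mathcal T\le L^C$.

Given a node $\nu$, let $\nu|l_0$ be its last initial segment in $\mathcal T$. For a level $l\ge l_0+2$ on the branch to $\nu$, put $j=\min(l-l_0-1,J)$. The node $\nu|(l-j)$ is not in $\mathcal T$, so $|\langle W,\phi_{\nu|l}\rangle|\le Y_j$. The term of level $l_0+1$ is at most $\|W\|_2$. Consequently
$$\max_\nu|\langle W,\psi_\nu\rangle|\le\max_{\tau\in\mathcal T}|\langle W,\psi_\tau\rangle|+\|W\|_2+\sum_{j<J}Y_j+LY_J.$$
The first term has mean at most $C\sqrt{\ln L}$, and the others have bounded total mean. ∎

### 4.3. A sparse vector in the kernel

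*Proof of Theorem 1.3(b).* Let $v_j(x)=\sqrt N\,x(\omega_j)$, where the $\omega_j$ are independent and uniform in $\Omega$. Then $\Phi=\mathrm{Id}$ and $\|v_j\|=1$. For a node $\nu$ of level $L$,
$$\|\psi_\nu\|_X\le\sqrt N=\sqrt{s_0}\,\|\psi_\nu\|_2,$$
so $\psi_\nu$ is $(K,s)$-sparse.

If $c$ is small, then $m\le cs\ln^2s$ implies $m\le NL/6$. A given point is then unsampled with probability $(1-1/N)^m\ge e^{-L/3}\ge2^{-L/2}$. Call the sets $\{(i,a)\}\times[Q]\subset\Omega_l$ *fibers*. Occupancy numbers are negatively associated [7], so a given fiber is completely sampled with probability at most
$$(1-2^{-L/2})^Q\le\exp(-2^{L/2}).$$
There are at most $N$ fibers. For large $s$, with probability at least $1/2$, every fiber therefore contains an unsampled point.

On this event choose $u_1,\dots,u_L$ in turn. Once $u_1,\dots,u_{l-1}$ are fixed, so is the word $c_{\nu|l}$. We choose $u_l(i)$ so that $(i,c_{\nu|l}(i),u_l(i))$ is unsampled. The resulting node satisfies $A\psi_\nu=0$. ∎

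**Remark 4.2.** In this example the argument for (12) also applies to $v(K)\subset\mathbb R^m$. For $m=\lfloor cs\ln^2s\rfloor$ it gives $w\le(\ln s)^{o(1)}$ and $\sqrt l\,e_l(v)\le(\ln s)^{1/2+o(1)}$ for $l\le m$. Suppose that $\sum_{l\le m}e_l(v)^2$ in (5) could be replaced by $\big(\sum_{l\le m}(\sqrt l\,e_l(v))^q/l\big)^{2/q}$ for some $q>2$. Then $\mathcal G(v)^2=o(\ln^2s)$, and Theorem 2.2 would contradict Theorem 1.3(b). So the improvement of the Lorentz index from 1 in [12] to 2 in (5) is the best possible.

## 5. RIP on low-rank tensors

We first show that a random piece of the orbit of a rank-one tensor has a small Gram matrix, uniformly over the tensor. Aubrun [1] proved estimates of this kind for all vectors, with a factor $\ln^6N$. The product structure removes the dependence on $N$.

**Lemma 5.1.** *In the setting of Theorem 1.2, let $n\le m\le N$. Let $\beta$ be the supremum, over unit rank-one tensors $x$, of the norm of the Gram matrix of $(\sigma(g_j)x)_{j\le m}$. Then $\|\beta\|_{L_k}\le C(\ln^2(em)+k)$ for all $k\in\mathbb N$.*

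*Proof.* Let $d_0\le d$ be the least integer with $N_0:=n^{d_0}\ge m$. Then $N_0\le m^2$. Write $\sigma(g_j)=U_j\otimes U_j'$ and $x=x'\otimes x''$, where $U_j$ and $x'$ involve the first $d_0$ factors.

The Gram matrix of $(\sigma(g_j)x)_j$ is the entrywise product of the Gram matrix of $(U_jx')_j$ with a positive semidefinite matrix of unit diagonal. By Schur's product theorem, this multiplication does not increase the norm. Hence
$$\beta\le\sup_{\|a\|_2=\|b\|_2=1}\sum_{j=1}^m|\langle U_ja,b\rangle|^2.$$

Tensor products of isotropic representations are isotropic, as one checks on elementary tensors of operators. So each term on the right has mean $1/N_0$.

Apply (3) with $X=S_1^{N_0}$, $H=S_2^{N_0}$, $s=1$ and $v_j(y)=\operatorname{tr}(U_j^*y)$. Here $K_1$ is the set of rank-one matrices of norm one, and $r^2=1/N_0$. Proposition 3.3 holds with $\mu=1$. Therefore
$$\|\beta\|_{L_k}\le Cm(r^2+\theta^2)\le C\big(m/N_0+\ln(eN_0)\ln(em)+k\big)\le C(\ln^2(em)+k).\qquad∎$$

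*Proof of Theorem 1.2.* The hypothesis implies $m\ge n$. We discretize $K$ as in [12, Lemma 6.1]. The unit sphere of $\ell_2^n$ has a $1/(d+1)$-net with at most $(2d+3)^{2n}$ points, and the convex hull of this net contains $\frac d{d+1}B_2^n$. Taking tensor products gives unit rank-one tensors $x_1,\dots,x_M$ with
$$K\subset e\cdot\operatorname{absconv}\{x_1,\dots,x_M\},\qquad D=1+\ln M\le Cnd\ln(ed).$$

Let $v_j(x)=\langle\xi,\sigma(g_j)x\rangle$, $k=\lceil\ln(2/\zeta)\rceil$ and $\mu^2=2\ln(em)$. Condition first on $g_1,\dots,g_m$, and consider
$$\rho_i(\xi)=\Big(\sum_{j=1}^m\big(|v_j(x_i)|-\mu\big)_+^2\Big)^{1/2}.$$
Each $v_j(x_i)$ is standard Gaussian, so $\mathbb E_\xi\rho_i^2\le4me^{-\mu^2/2}\le2$. Moreover $\rho_i$ is $\sqrt\beta$-Lipschitz in $\xi$, and $\beta\ge1$. Gaussian concentration and a union bound over $i$ give
$$\mathbb E_\xi\max_i\rho_i^{2k}\le\big(C\beta(D+k)\big)^k.$$
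Combine this with Lemma 5.1 and Proposition 3.2, applied to $K/e$. With moments taken in both $\xi$ and $(g_j)$, we obtain
$$\theta^2:=\frac sm\big\|\mathcal G(v)^2+\|v\|_{(k)}^2\big\|_{L_k}\le\frac{Cs}m(D+k)\big(\ln^2(em)+k\big).$$
Thus $\theta\le c\delta$, where $c$ is as small as we wish if the constant in the theorem is large enough.

Now condition on $\xi$ instead. The $v_j$ are then independent. By isotropy, their second moments on unit vectors equal $r_\xi^2=\|\xi\|_2^2/N$. Since $N\ge m\ge C\delta^{-2}k$, the event $E=\{|r_\xi^2-1|\le\delta/2\}$ has probability at least $1-\zeta/2$.

Let $Z=\sup_{x\in K_s}\big|\|Ax\|_2^2-r_\xi^2\big|$, and let $\theta_\xi$ be defined like $\theta$ with $\xi$ fixed. Then $\mathbb E\theta_\xi^{2k}=\theta^{2k}$. On $E$, inequality (3) gives
$$\big(\mathbb E[Z^k\mid\xi]\big)^{1/k}\le C(\theta_\xi+\theta_\xi^2).$$
Integrating in $\xi$ yields $\|Z1_E\|_{L_k}\le C(\theta+\theta^2)\le\delta/(2e)$. By Markov's inequality, $\mathbb P(Z1_E>\delta/2)\le e^{-k}\le\zeta/2$. So with probability at least $1-\zeta$ both $Z\le\delta/2$ and $|r_\xi^2-1|\le\delta/2$, which proves the theorem. ∎
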